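# Multi-Agent Tracking with Noisy Gradients: A Topology-Free Rate That Improves with the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $n$ networked agents that track a target in $\mathbb R^d$ from noisy subgradients of convex, time-varying, possibly nonsmooth losses. The target minimizes the average loss and departs from known linear dynamics by an unknown total amount $C_T$ over $T$ rounds. Existing dynamic regret bounds multiply $\sqrt{T(1+C_T)}$ by a factor that grows as the network becomes less connected. For Euclidean geometry and independent gradient noise, we prove a high-probability bound with leading term
$$\min\{1,\,d^{1/4}/\sqrt n\}\,\sqrt{T(1+C_T)}$$
on every connected graph. The topology enters only a second term, which never exceeds the best known rate and is dominated once $T/(1+C_T)$ exceeds a polynomial in $n$, $d$ and $\log T$. We show that the leading term is optimal up to a factor $\log^{1/4}(2nT)$. Up to constants, the optimal prefactor becomes $1$ under arbitrarily correlated noise, and $1/\sqrt n$ when each agent draws two independent gradients per round.

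## I. Introduction

In distributed tracking, a group of sensors estimates a moving parameter that none of them can identify alone. Adding sensors supplies more measurements, but it also slows the spread of information. A performance bound should tell us which effect prevails.

Shahrampour and Jadbabaie [1] cast this task as online optimization. The target minimizes a time-varying global loss and follows linear dynamics up to adversarial disturbances of total size $C_T$. With a constant step size tuned to $C_T$, their main theorem gives dynamic regret of order
$$n^{1/4}(1-\sigma_2(W))^{-1/2}\sqrt{T(1+C_T)}$$
at any fixed confidence level, where $W$ is the communication matrix. For exact gradients, Euclidean geometry and identity dynamics, Wan [2] reduced the prefactor to $(1-\sigma_2(W))^{-1/4}$ up to logarithms. That rate is nearly optimal against arbitrary comparator sequences. Neither bound improves as agents are added.

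We show that tracking admits a better rate. Since the target is a minimizer, every exact global subgradient has a nonnegative inner product with the tracking error. Noisy subgradients need not have this property, but enough of it survives in weighted averages to remove the topology from the leading term. The resulting bound decreases with $n$ and requires no smoothness, no strong convexity, and no knowledge of $C_T$.

We also show that the remaining factor $d^{1/4}$ is essentially unavoidable. With one sample per agent, random changes in the losses can be made indistinguishable from oracle noise. A second sample removes this ambiguity and the factor with it. This addresses the question about multiple gradients per round raised at the end of [1].

**Related Literature on Decentralized and Online Optimization:** The model of [1] builds on [3], [4]. Nearly optimal static regret over networks is obtained in [5]. For a fixed objective, gains from parallel sampling and lower-order network terms are known through smoothness or smoothing [6], [7], [8].

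The sign property above underlies low-regret cutting-plane methods for a fixed hidden point [9], [10]. The closest result is that of Sakaue [11], who obtains regret of order $\sqrt d+d^{1/4}\sqrt{N_T}$ when the cuts are violated by a total amount $N_T$. Averaging $n$ noisy gradients can leave violations of order $T/\sqrt n$. A bound of that form therefore gives $d^{1/4}n^{-1/4}\sqrt T$ for a fixed target without delay. We obtain $n^{-1/2}$, with a moving target and delay.

Several of our tools are borrowed. Averaging perturbed minimizers of a work function comes from convex body chasing [12], [13], and the smoothed-potential analysis follows [14]. The combination of step sizes uses the grid of [15], the tilted weights and quadratic surrogates of [16], [17], and the interleaving of [18]. The new ingredients are the penalty (4), which adapts the classical idea of instrumental variables, and the construction behind Theorem 2.

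| Symbol | Meaning |
|---|---|
| $[n]$ | The set $\{1,\dots,n\}$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_*$ | A norm and its dual |
| $\lvert\cdot\rvert$ | A Euclidean norm |
| $\sigma_2(W)$ | The second largest eigenvalue magnitude of $W$ |
| $F^*(\theta)$ | $\max_{u\in\mathcal X}\{\langle\theta,u\rangle-F(u)\}$ |
| $a\lesssim b$, $a=O(b)$ | $a\le cb$ for an absolute constant $c$ |

## II. Problem Formulation and Algorithm

### A. Dynamical Model and Regret

Let $\mathcal X\subset\mathbb R^d$ be compact and convex. The target $x_t^\star\in\mathcal X$ obeys
$$x^\star_{t+1}=Ax^\star_t+v_t,\qquad C_T:=\sum_{t<T}\|v_t\|,$$
where $A$ is known and the $v_t$ are arbitrary. Agent $i$ has a local loss $f_{i,t}$, and $x_t^\star$ is a minimizer over $\mathcal X$ of $f_t:=\frac1n\sum_if_{i,t}$.

In round $t$, agent $i$ chooses $x_{i,t}\in\mathcal X$, observes a noisy subgradient $g_{i,t}$ at that point, and exchanges one message with each neighbor. The dynamic regret is
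$$\mathbf{Reg}^d_T:=\frac1n\sum_{i=1}^n\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(x_t^\star)\big).$$

Let $\mathcal F_{t-1}$ contain everything determined before the oracle noise of round $t$ is drawn. This includes the estimates, losses and target of round $t$, so the environment may be adaptive.

### B. Technical Assumptions

**Assumption 1.** Each $f_{i,t}$ is convex and $L$-Lipschitz. Moreover, $\|g_{i,t}\|_*\le L$, and $\nabla_{i,t}:=\mathbb E[g_{i,t}\mid\mathcal F_{t-1}]$ is a subgradient of $f_{i,t}$ at $x_{i,t}$.

**Assumption 2.** The communication graph is undirected and connected.

Put $\tau:=\max\{1,2\cdot\text{diameter}\}$. By pipelining sums up and down a breadth-first tree, all agents learn any network average from round $s$ by the start of round $s+\tau$. For any symmetric, doubly stochastic $W$ supported on the graph,
$$\tau\lesssim\log(2n)/\sqrt{1-\sigma_2(W)},\tag{1}$$
because a Chebyshev polynomial in $W$ of this degree has only positive entries [19].

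**Assumption 3.** The function $\mathcal R$ is differentiable and 1-strongly convex on $\mathcal X$ with respect to $\|\cdot\|$. Its Bregman divergence $\mathcal D_{\mathcal R}$ is $K$-Lipschitz in the first argument. We write $R^2:=\sup_{x,y\in\mathcal X}\mathcal D_{\mathcal R}(x,y)$.

**Assumption 4.** We have $A\mathcal X\subseteq\mathcal X$, $\|A\|\le1$, and $\mathcal D_{\mathcal R}(Ax,Ay)\le\mathcal D_{\mathcal R}(x,y)$ on $\mathcal X$.

These are assumptions of [1], where $A\mathcal X\subseteq\mathcal X$ is implicit. We do not need the separate convexity of $\mathcal D_{\mathcal R}$ assumed there.

A matrix with bounded powers is similar to a Euclidean contraction, as its real Jordan form shows. We may therefore fix a Euclidean norm and a number $\chi\ge1$ such that
$$|x|\le\|x\|\le\chi|x|,\qquad|Ax|\le|x|.$$
If $\|\cdot\|$ is Euclidean, we take $\chi=1$.

We consider three oracles, each with its own effective variance $\nu$.

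- **(O1)** Nothing further is assumed, as in [1]. Set $\nu=1$.
- **(O2)** The vectors $g_{1,t},\dots,g_{n,t}$ are independent given $\mathcal F_{t-1}$. Set $\nu=\min\{1,\chi\sqrt d/n\}$. If this equals $1$, we treat the oracle as (O1).
- **(O3)** The norm is Euclidean, and each agent draws a second sample with the same conditional mean and norm bound. All $2n$ samples are conditionally independent. Set $\nu=1/n$.

### C. Decentralized Tracking via Penalized Work Functions

Divide both norms by $R$, the regularizer by $R^2$, and the losses by $LR$. This leaves
$$Q:=1+KC_T/R^2$$
unchanged, so we describe the algorithm for $L=R=1$. We use coordinates in which $|\cdot|$ is the standard norm. Fix $x_0\in\mathcal X$ and $\delta\in(0,1)$, and set
$$\psi:=\mathcal D_{\mathcal R}(\cdot,x_0),\quad\ell:=\log\frac{9T^2}{\delta},\quad\kappa:=\chi d\sqrt\ell,\quad\phi(\eta):=\tau\min\{1,\kappa(\eta\tau)^{1/3}\}.$$

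All agents run the same deterministic computation and play the same point $x_t$. They share three averages:

- $g_t:=\frac1n\sum_ig_{i,t}$;
- $g_t'$, which is $0$ under (O1), $g_t/2$ under (O2), and the average of the second samples under (O3);
- $Y_t$, which is $\frac1n\sum_ig_{i,t}g_{i,t}^\top$ under (O2) and $0$ otherwise.

A message thus holds $O(d^2)$ numbers under (O2) and $O(d)$ numbers otherwise. By convention, gradients vanish for $t>T$, and $v_t=0$ for $t\ge T$.

**One tracker.** For a step size $0<\eta\le1/(64\tau)$, let
$$m:=\tau\lceil(\eta\tau)^{-2/3}\rceil,\qquad\Lambda:=\frac1{4\chi\tau},\qquad\beta:=6\chi\tau\sqrt{2m\ell}.$$
Partition time into consecutive *blocks* of $\tau$ rounds and into consecutive *windows* $I_1,I_2,\dots$ of $m$ rounds. Let $t_k$ be the first round of $I_k$, and let $J_k$ be $I_k$ without its first and last blocks. For $t\in I_k$, define
$$B_t:=A^{t-t_k},\quad\tilde g_t:=B_t^\top g_t,\quad\tilde g'_t:=B_t^\top g'_t,\quad G_t:=\sum_{s=t_k}^{t-1}\tilde g_s,\quad\rho_t(u):=\langle g_t,x_t-B_tu\rangle.$$
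Here $\rho_t(u)$ is the observed linearized regret against a target that starts the window at $u$. Define also
$$h_t:=\sum_{s=t-\tau+1}^{t-1}\tilde g_s+\tilde g_t'\qquad(t\in J_k),\tag{2}$$
$$N_k(w):=\beta|w|+\frac2n\Big(m\sum_{t\in J_k}\langle B_tw,Y_tB_tw\rangle\Big)^{1/2}.\tag{3}$$
The penalty of window $k$ is the convex function $P_k:=P_k'+P_k''$, where
$$P'_k(u):=\max_{|w|\le\Lambda}\Big\{\sum_{t\in J_k}\langle w,h_t\rangle\rho_t(u)-N_k(w)\Big\},\tag{4}$$
$$P_k''(u):=2\eta\sum_{\text{blocks }b\subset J_k}\Big(\sum_{t\in b}\rho_t(u)\Big)^2.$$
Starting from $\Psi_1:=\psi/\eta$, update the work function on $\mathcal X$ by
$$\Psi_k^+:=\Psi_k-\sum_{t\in I_k}\rho_t+P_k,$$
$$\Psi_{k+1}(u):=\min_{y\in\mathcal X}\Big\{\Psi_k^+(y)+\frac{\psi(u)-\psi(A^my)+(K+2)\|u-A^my\|}{\eta}\Big\}.\tag{5}$$

Let $\mathsf E$ denote integration over $\theta\in\mathbb R^d$ with density $p(\theta)\propto(1-\eta^2|\theta|^2)_+^{d+1}$. Put $\Phi_k(\vartheta):=\mathsf E\,\Psi_k^*(\vartheta+\theta)$. Without delay, the tracker would propose
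$$z_t^\circ:=B_t\nabla\Phi_k(-G_t),\qquad t\in I_k.$$
Its actual proposal $z_t\in\mathcal X$ is given by the same formulas after every $g_s$ with $s>t-\tau$ is replaced by zero. The penalty $P_{k-1}$ is available throughout $I_k$, because it omits the last block of its window.

The penalty (4) does the main work. At the perturbed minimizers, it pays for the stability cost of the update, including the cost of delay. At the target, $N_k$ absorbs the noise, and the sign property bounds the rest by a fraction of the regret plus a drift term.

**Combining trackers.** For $j=0,\dots,\lceil\log_2T\rceil$, run a tracker whose step size $\eta_j$ minimizes
$$U_j(\eta):=2^j/\eta+\eta T(\nu+\phi(\eta))\quad\text{over }0<\eta\le1/(64\tau).$$
Denote its proposals by $z_t^j$. Number the blocks $b=1,2,\dots$, and start from $\pi_{j,1}=\pi_{j,2}=2^{-j-1}$. For $t$ in block $b$, set
$$x_t:=\frac{\sum_j\eta_j\pi_{j,b}z_t^j}{\sum_j\eta_j\pi_{j,b}},\qquad a_b^j:=\sum_{t\in b}\langle g_t,x_t-z_t^j\rangle,\qquad\pi_{j,b+2}:=\pi_{j,b}(1+\eta_ja_b^j).\tag{6}$$
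The data of block $b$ arrive before block $b+2$ begins, so every agent can evaluate (6).

## III. Theoretical Results

Our main result splits the regret into tracking, network and stochastic errors. Both theorems are proved in the Appendix.

**Theorem 1.** *Let Assumptions 1–4 hold, with any of the oracles (O1)–(O3). The estimates (6), which do not use $C_T$, satisfy*
$$\mathbf{Reg}_T^d\lesssim{\tt E_{Track}}+{\tt E_{Net}}+{\tt E_{Stoch}}$$
*with probability at least $1-\delta$, where*
$$\begin{aligned}
{\tt E_{Track}}&:=LR\sqrt{\nu TQ},\\
{\tt E_{Net}}&:=LR\min\big\{\sqrt{\tau TQ},\ (\kappa T)^{3/7}(\tau Q)^{4/7}\big\},\\
{\tt E_{Stoch}}&:=LR\sqrt{\nu T\log(3/\delta)}.
\end{aligned}$$
*In particular, ${\tt E_{Net}}\le{\tt E_{Track}}$ whenever*
$$T/Q\ge\kappa^6\tau^8\nu^{-7}.\tag{7}$$

The tracking term cannot be substantially reduced, even with free communication.

**Theorem 2.** *Let $\mathcal X$ be the Euclidean unit ball, $A=I_d$, $L=1$ and $q\in[T]$. Consider any randomized algorithm, even one whose agents share all past observations. There is an environment with $C_T\le2(q-1)$ in which*
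$$\mathbf{Reg}_T^d\ge c\sqrt{\underline\nu\,Tq}$$
*with probability at least $c$, where $c>0$ is absolute. Here $\underline\nu=1$ under (O1), $\underline\nu=1/n$ under (O3), and*
$$\underline\nu=\min\Big\{1,\ \frac1n\max\Big\{1,\sqrt{d/\log(2nT)}\Big\}\Big\}\quad\text{under (O2)}.$$

These results compare with earlier work as follows.

▷ **All horizons.** By (1), the first two terms of Theorem 1 are at most of order $LR(1-\sigma_2(W))^{-1/4}\sqrt{TQ\log(2n)}$. This improves the tuned bound of [1] under its own assumptions. It also attains the rate of [2] for tracking, while allowing noise, dynamics and general norms. Unlike those gossip methods, ours aggregates along a tree.

▷ **Slow drift.** Once $T/Q>\kappa^6\tau$, the network term falls below $LR\sqrt{\tau TQ}$ by the factor $(\kappa^6\tau Q/T)^{1/14}$. Under (7), the topology leaves the bound altogether. The lower bounds of [2], [5] do not prevent this, because their comparators need not minimize each round's loss.

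▷ **Optimality.** Under (7), in Euclidean geometry and at a fixed small $\delta$, the theorems determine the minimax prefactor of $\sqrt{T(1+C_T)}$ on every connected graph:

| Oracle | Prefactor | Gap between the bounds |
|---|---|---|
| (O1) Arbitrary correlation | $1$ | Constant |
| (O2) One independent sample | $\min\{1,d^{1/4}/\sqrt n\}$ | $O(\log^{1/4}(2nT))$ |
| (O3) Two independent samples | $1/\sqrt n$ | Constant |

## IV. Example: Tracking on a Sensor Grid

Place the agents on a $\sqrt n\times\sqrt n$ grid with lazy Metropolis weights, so that $1-\sigma_2(W)$ is of order $1/n$. Take Euclidean geometry, a fixed dimension and independent noise.

The prefactor of $\sqrt{T(1+C_T)}$ in [1] is then $n^{3/4}$. The rate of [2] corresponds to $n^{1/4}$ up to logarithms. Under (7), Theorem 1 gives $n^{-1/2}$, and Theorem 2 shows that this order is exact. For a sufficiently slow target, a larger grid therefore tracks better despite its poorer connectivity.

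## V. Conclusion

We determined the leading term of the dynamic regret in multi-agent tracking with noisy subgradients, up to constants for two oracles and up to a fourth root of a logarithm for the third. This term does not depend on the topology, and it decreases with the number of independent sensors.

Three questions remain open. The threshold (7) is a large polynomial, and we do not claim that it is sharp. The algorithm uses exact integrals and convex minimizations, so a cheap implementation is still needed. Finally, the $d^{1/4}$ lower bound uses losses that depend on the current estimates, and we do not know whether it holds for losses fixed in advance.

## VI. Appendix

We prove five lemmas and then the two theorems. Until Part B we take $L=R=1$ and use the following facts.

- The set $\mathcal X$ has diameter at most $2$. Hence $K\ge1/2$ and $C_T\le2Q$.
- The function $\psi$ is 1-strongly convex and $K$-Lipschitz, with values in $[0,1]$.
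- We have $\|g\|_*\le|g|\le\chi\|g\|_*$. Hence $|h_t|\le\chi\tau$, and $|\langle w,h_t\rangle|\le1/4$ for $|w|\le\Lambda$.
- Each $\rho_t$ is 1-Lipschitz, with $|\rho_t|\le2$ on $\mathcal X$. Thus $P_k'$ and $P_k''$ have Lipschitz constants at most $m/4$ and $8\eta\tau m\le m/8$. Both are nonnegative.

With $\varepsilon:=(\eta\tau)^{1/3}\le1/4$, the choice of $m$ gives
$$\tau/m\le\varepsilon^2,\qquad\eta m\le2\varepsilon\le1/2.\tag{8}$$

If two $(1/\eta)$-strongly convex functions on $\mathcal X$ differ by an $M$-Lipschitz function, their minimizers are at most $\eta M$ apart. This follows by adding the two quadratic growth inequalities, and we call it *stability*. In particular, for such a function $F$, the maximizer $\nabla F^*$ is $\eta$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$.

**Lemma 3.** *The vector $S:=-\nabla\log p(\theta)$ satisfies*
$$\mathsf ES=0,\qquad\mathsf E|S|^2\le10d^2\eta^2,\qquad\mathsf E\langle S,w\rangle^2\le10d\eta^2|w|^2.$$
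*Moreover, $\mathsf EF(B^\top\theta)\le\mathsf EF(\theta)$ for every convex $F:\mathbb R^d\to\mathbb R$ and every Euclidean contraction $B$.*

*Proof.* The variable $U=\eta^2|\theta|^2$ has law $\mathrm{Beta}(d/2,d+2)$, and $|S|^2=4(d+1)^2\eta^2U/(1-U)^2$. The beta integral gives $\mathsf E|S|^2=(d+1)(3d+2)\eta^2$. Rotation invariance gives the other two moment statements.

The map $B\mapsto\mathsf EF(B^\top\theta)$ is convex and equals $\mathsf EF(\theta)$ on orthogonal matrices. Every contraction is a convex combination of orthogonal matrices, which proves the last claim. ∎

**Lemma 4.** *The functions $\Psi_k$ and $\Psi_k^+$ are $(1/\eta)$-strongly convex, and*
$$\Phi_{k+1}(0)\le\mathsf E(\Psi_k^+)^*(\theta),\qquad\|z_t-z_t^\circ\|\le\eta(\tau-1).$$

*Proof.* The Bregman divergence of $\psi-\psi\circ A^m$ is $\mathcal D_{\mathcal R}(x,y)-\mathcal D_{\mathcal R}(A^mx,A^my)\ge0$, so this function is convex. Suppose that $\Psi_k-\psi/\eta$ is convex. Then so are $\Psi_k^+-\psi/\eta$ and $\Psi_k^+-(\psi\circ A^m)/\eta$. By (5), $\Psi_{k+1}-\psi/\eta$ is a partial minimum of a jointly convex function, hence convex. Strong convexity follows by induction.

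If $\|\vartheta\|_*\le2/\eta$, the map $u\mapsto\langle\vartheta,u\rangle-\psi(u)/\eta$ is $(K+2)/\eta$-Lipschitz. When we conjugate (5), the maximum over $u$ for fixed $y$ is therefore attained at $u=A^my$. This yields
$$\Psi_{k+1}^*(\vartheta)=(\Psi_k^+)^*\big((A^m)^\top\vartheta\big).\tag{9}$$
Since $\|\theta\|_*\le1/\eta$, Lemma 3 gives the first inequality.

For the second, let $t\in I_k$. At most $\tau-1$ of the gradients entering $z_t^\circ$ are replaced by zero. If they all lie in $I_k$, then $\Psi_k$ is unchanged and stability applies directly.

Otherwise, some lie in the last block of $I_{k-1}$. Removing them changes $\Psi_{k-1}^+$ only by the corresponding affine functions $\rho_s$. Since $\|\theta-G_t\|_*<2/\eta$, equation (9) gives
$$z_t^\circ=B_tA^m\,\mathsf E\nabla(\Psi_{k-1}^+)^*\big((A^m)^\top(\theta-G_t)\big).$$
The point $z_t$ has the same expression, with the argument shifted by at most $\tau-1$ in dual norm. Stability applies again. ∎

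The next lemma is the central estimate. For the tracker under consideration, write $a_b:=\sum_{t\in b}\langle g_t,x_t-z_t\rangle$. Let $\omega_t$ equal $1$, $0$ and $|g_t-g_t'|^2$ under (O1), (O2) and (O3), respectively.

**Lemma 5.** *If $\sum_{t\in J_k}\omega_t\le2\nu m+\beta$, then*
$$\Phi_{k+1}(0)-\Phi_k(0)\le\sum_{b\subset I_k}(a_b-\eta a_b^2)+O\big(\eta m(\nu+\phi(\eta))\big).$$

*Proof.* Put $G:=\sum_{t\in I_k}\tilde g_t$, $u_\theta:=\nabla(\Psi_k^+)^*(\theta)$ and
$$\Delta_t:=\Phi_k(-G_t-\tilde g_t)-\Phi_k(-G_t)+\langle g_t,z_t\rangle.$$
Evaluating the conjugate at its maximizer shows that
$$(\Psi_k^+)^*(\theta)\le\Psi_k^*(\theta-G)+\sum_{t\in I_k}\langle g_t,x_t\rangle-P_k(u_\theta).$$
By Lemma 4 and telescoping,
$$\Phi_{k+1}(0)-\Phi_k(0)\le\sum_{b\subset I_k}a_b-\mathsf EP_k''(u_\theta)+\sum_{t\in I_k}\Delta_t-\mathsf EP_k'(u_\theta).\tag{10}$$
If $-\vartheta$ is a convex combination of partial sums of $G$, then $\|G+\vartheta\|_*\le m$. Stability therefore gives
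$$\|\nabla\Psi_k^*(\vartheta+\theta)-u_\theta\|\le2\eta m.\tag{11}$$

*Step 1: the quadratic penalty.* For $t\in J_k$ we have $z_t=B_t\nabla\Phi_k(-G_{t-\tau+1})$. By (11), for each block $b\subset J_k$, the number $a_b$ is within $2\eta m\tau$ of $\mathsf E\sum_{t\in b}\rho_t(u_\theta)$. The other two blocks satisfy $|a_b|\le2\tau$. Jensen's inequality gives
$$\eta\sum_{b\subset I_k}a_b^2\le\mathsf EP_k''(u_\theta)+8\eta^3m^3\tau+8\eta\tau^2.$$
By (8), the last two terms are $O(\eta m\tau\varepsilon^2)$, and $\tau\varepsilon^2\le\phi(\eta)$. In view of (10), it remains to prove
$$\sum_{t\in I_k}\Delta_t-\mathsf EP_k'(u_\theta)\lesssim\eta m(\nu+\phi(\eta)).\tag{12}$$

Smoothness of $\Phi_k$ and Lemma 4 give $\Delta_t\le\eta\tau$ in every round. This proves (12) if $\kappa\varepsilon\ge1$. Assume from now on that $\kappa\varepsilon<1$, so that $\phi(\eta)=\tau\kappa\varepsilon$. The two outer blocks contribute at most $2\eta\tau^2\lesssim\eta m\phi(\eta)$.

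*Step 2: the inner rounds.* The density $p$ is continuously differentiable and compactly supported. Differentiating it under the integral gives
$$\nabla^2\Phi_k(\vartheta)=\mathsf E\big[\nabla\Psi_k^*(\vartheta+\theta)S^\top\big].\tag{13}$$
Each such Hessian $H$ satisfies $0\le\langle w,Hw\rangle\le\eta\|w\|_*^2$. Consequently,
$$\langle\tilde g_t,H\tilde g_t\rangle\le2\langle\tilde g_t,H\tilde g_t'\rangle+\eta\omega_t.\tag{14}$$
This is immediate under (O1) and (O2). Under (O3), it follows by expanding $\langle\tilde g_t-\tilde g_t',H(\tilde g_t-\tilde g_t')\rangle$.

Fix $t\in J_k$, and let $h_t^0:=h_t-\tilde g_t'$. Let $H_{\alpha,\alpha'}$ be the Hessian at $-G_{t-\tau+1}-\alpha'(h_t^0+\alpha\tilde g_t)$. Two applications of the fundamental theorem of calculus, followed by (14), give
$$\begin{aligned}
\Delta_t&=\int_0^1\!\!\int_0^1\langle\tilde g_t,H_{\alpha,\alpha'}(h_t^0+\alpha\tilde g_t)\rangle\,d\alpha'd\alpha\\
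&\le\frac{\eta\omega_t}2+\int_0^1\!\!\int_0^1\langle\tilde g_t,H_{\alpha,\alpha'}(h_t^0+2\alpha\tilde g'_t)\rangle\,d\alpha'd\alpha.
\end{aligned}$$
Insert (13), and replace $\nabla\Psi_k^*$ by $u_\theta$. By (11) and Lemma 3, the error is at most $2\eta m\cdot\sqrt{10d}\,\eta\cdot2\chi\tau\lesssim\eta\phi(\eta)$. The integral becomes $\mathsf E[\langle\tilde g_t,u_\theta\rangle\langle S,h_t\rangle]$. Since $\mathsf ES=0$, we obtain
$$\Delta_t\le\frac{\eta\omega_t}2-\mathsf E\big[\langle S,h_t\rangle\rho_t(u_\theta)\big]+O(\eta\phi(\eta)).\tag{15}$$

*Step 3: cancellation by the penalty.* If $|S|\le\Lambda$, use $w=-S$ in (4). Otherwise, use $|\rho_t|\le2<2|S|/\Lambda$. In both cases,
$$-\sum_{t\in J_k}\langle S,h_t\rangle\rho_t(u_\theta)\le P_k'(u_\theta)+N_k(S)+\frac{2|S|}\Lambda\sum_{t\in J_k}|\langle S,h_t\rangle|.$$
By Cauchy–Schwarz and Lemma 3, the last term has mean at most
$$80\,m\,d^{3/2}\chi^2\tau^2\eta^2\le80\,\eta m\tau\kappa^2\varepsilon^3\le80\,\eta m\phi(\eta).$$
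The first part of $N_k(S)$ has mean at most $\sqrt{10}\,d\eta\beta\lesssim\eta\tau\kappa\sqrt m\le\eta m\phi(\eta)$, by (8). The second part is present only under (O2), where its mean is at most $2m\sqrt{10d}\,\eta\chi/n\lesssim\eta m\nu$.

Finally, $\eta\sum_{t\in J_k}\omega_t\le2\eta m\nu+\eta\beta\lesssim\eta m(\nu+\phi(\eta))$. Summing (15) over $J_k$ proves (12). ∎

**Lemma 6.** *For every $j$, we have $\sum_b\big(a_b^j-\eta_j(a_b^j)^2\big)\le2(j+1)/\eta_j$.*

*Proof.* Since $|\eta_ja_b^j|\le1/32$, all weights are positive. By (6), $\sum_j\pi_{j,b}\eta_ja_b^j=0$. The total weight is thus constant along the odd blocks and along the even blocks, so no weight exceeds $1$. Take logarithms along each subsequence and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. ∎

We now turn to the noise. Define
$$\zeta_{i,t}:=\langle g_{i,t}-\nabla_{i,t},x_t-x_t^\star\rangle,\qquad\zeta_t:=\frac1n\sum_i\zeta_{i,t},\qquad\ell_0:=\log(3/\delta).$$

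**Lemma 7.** *Suppose that $\tau\le T$. With probability at least $1-\delta$,*
$$-\sum_t\zeta_t\le\sqrt{8\nu T\ell_0},\qquad\sum_b\Big(\sum_{t\in b}\zeta_t\Big)^2\le16\nu(T+\tau\ell_0),\tag{16}$$
*and, for every tracker, every window meeting $[T]$, and every $w\in\mathbb R^d$,*
$$\sum_{t\in J_k}\langle w,h_t\rangle\zeta_t\le N_k(w),\qquad\sum_{t\in J_k}\omega_t\le2\nu m+\beta.\tag{17}$$

*Proof.* Hoeffding's lemma gives $\mathbb E[e^{\alpha\zeta_t}\mid\mathcal F_{t-1}]\le e^{2\nu\alpha^2}$. Under (O2) and (O3), this uses independence and $\nu\ge1/n$. The first bound in (16) therefore fails with probability at most $\delta/3$.

Conditionally on the start of a block, its sum $Z=\sum_{t\in b}\zeta_t$ is sub-Gaussian with variance proxy $4\nu\tau$. Hence $e^{Z^2/(16\nu\tau)}$ has conditional mean at most $\sqrt2$. At most $2T/\tau$ blocks meet $[T]$. Markov's inequality applied to the product shows that the second bound fails with probability at most $\delta/3$.

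For (17), let $y_t:=\frac1{2n^2}\sum_i\zeta_{i,t}B_t^\top g_{i,t}$ under (O2), and $y_t:=0$ otherwise. Then $\zeta_th_t-y_t$ is a martingale difference. Indeed, $h_t-\tilde g_t'$ is $\mathcal F_{t-1}$-measurable. Under (O2), the terms of $\zeta_t\tilde g_t/2$ involving distinct agents have conditional mean zero, and the other terms sum to $y_t$. Under (O3), $g_t'$ is conditionally independent of $\zeta_t$.

A Euclidean martingale with at most $m$ increments of norm at most $a$ exceeds $r$ in norm with probability at most $2e^{-r^2/(2ma^2)}$ [20, Theorem 3.5]. Since $|\zeta_{i,t}|\le4$, we may take $a=6\chi\tau$. Thus $|\sum_{t\in J_k}(\zeta_th_t-y_t)|\le\beta$ except with probability $2e^{-\ell}$. Under (O2), Cauchy–Schwarz also gives, for all $w$,
$$\sum_{t\in J_k}\langle w,y_t\rangle\le\frac2{n^2}\sum_{t\in J_k}\sum_i|\langle B_tw,g_{i,t}\rangle|\le N_k(w)-\beta|w|.$$
This proves the first part of (17).

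Finally, $\omega_t\in[0,4]$ has conditional mean at most $2\nu$. By Azuma's inequality, the second part fails with probability at most $e^{-\ell}$. There are at most $T^2$ tracker–window pairs, and $3T^2e^{-\ell}=\delta/3$. ∎

### A. Proof of Theorem 1

The regret is at most $2T$, so the claim is immediate if $\tau Q>T$ or $\nu\ell_0>T$. Assume that neither holds, and work on the event of Lemma 7. That event covers all trackers, so we may select $j$ with $Q\le2^j<2Q$ even when $Q$ is random. Write $\eta=\eta_j$.

Let $r_t:=\langle\frac1n\sum_i\nabla_{i,t},x_t-x_t^\star\rangle$. Convexity and the optimality of the target give
$$0\le f_t(x_t)-f_t(x_t^\star)\le r_t\le2.\tag{18}$$
It therefore suffices to bound $\sum_tr_t$.

Put $u_k:=x^\star_{t_k}$ and $c_k:=\sum_{t\in I_k}\|v_t\|$. For $t\in I_k$ we have $\|x_t^\star-B_tu_k\|\le\min\{2,c_k\}$. Because $r_t\ge0$, it follows that
$$\rho_t(u_k)\ge r_t+\zeta_t-c_k,\qquad|\rho_t(u_k)-\zeta_t|\le\min\{4,r_t+c_k\}.$$
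By (17), $P_k'(u_k)\le\frac14\sum_{t\in I_k}(r_t+c_k)$. Using $(a+b)^2\le2a^2+2b^2$ and $16\eta\tau\le1/4$, we also get
$$P_k''(u_k)\le\frac14\sum_{t\in I_k}(r_t+c_k)+4\eta\sum_{b\subset J_k}\Big(\sum_{t\in b}\zeta_t\Big)^2.$$
Sum over the $M=\lceil T/m\rceil$ windows and apply (16):
$$\sum_{k=1}^M\Big(\sum_{t\in I_k}\rho_t(u_k)-P_k(u_k)\Big)\ge\frac12\sum_tr_t-\frac32mC_T-\sqrt{8\nu T\ell_0}-64\eta\nu T-\nu\ell_0.\tag{19}$$

We next bound the left side from above. Taking $y=u_k$ in (5) gives
$$\Psi_{k+1}(u_{k+1})\le\Psi_k^+(u_k)+(2K+2)c_k/\eta.$$
Moreover, $\Psi_1(u_1)\le1/\eta$. Since $\mathsf E\theta=0$, we have $-\Psi_{M+1}(u_{M+1})\le\Phi_{M+1}(0)$ and $\Phi_1(0)\le\mathsf E\max_{u\in\mathcal X}\langle\theta,u-x_0\rangle\le2/\eta$. The left side of (19) is therefore at most
$$\frac{3+(2K+2)C_T}\eta+\Phi_{M+1}(0)-\Phi_1(0).$$
Lemmas 5 and 6 give
$$\Phi_{M+1}(0)-\Phi_1(0)\le\frac{2(j+1)}\eta+O\big(\eta(T+m)(\nu+\phi(\eta))\big).$$
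Now $m\le1/\eta$, $\eta m(\nu+\phi(\eta))\le\tau\le1/\eta$, and $\nu\ell_0\le\sqrt{\nu T\ell_0}$. Combining these bounds with $C_T\le2Q$ and $Q\le2^j$ yields
$$\sum_tr_t\lesssim U_j(\eta_j)+{\tt E_{Stoch}}.$$

It remains to bound $U_j(\eta_j)$. Let $\bar\eta:=Q/{\tt E_{Net}}$, which is at most $1/\tau$ because $\tau Q\le T$. We claim that $\bar\eta T\phi(\bar\eta)\le{\tt E_{Net}}$. If the first entry attains the minimum defining ${\tt E_{Net}}$, this follows from $\phi\le\tau$. Otherwise, it follows from $\phi(\bar\eta)\le\tau\kappa(\bar\eta\tau)^{1/3}$.

Since $\phi$ is nondecreasing, evaluating $U_j$ at the admissible step size $\frac1{64}\min\{\sqrt{Q/(\nu T)},\bar\eta\}$ gives $U_j(\eta_j)\lesssim{\tt E_{Track}}+{\tt E_{Net}}$. Finally, raising $(\kappa T)^{3/7}(\tau Q)^{4/7}\le\sqrt{\nu TQ}$ to the power $14$ shows that it is equivalent to (7). ∎

### B. Proof of Theorem 2

Use $q$ epochs of length $T_0:=\lfloor T/q\rfloor\ge T/(2q)$. The target is drawn afresh in each epoch and is constant within it. In any remaining rounds, the losses vanish and the target stays in place. Thus $C_T\le2(q-1)$.

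*Step 1: the classical two-point bound.* Let $N$ be the number of independent samples per round. Under (O1), take $N=1$ and give the same sample to all agents. Under (O2) and (O3), take $N=n$ and $N=2n$.

In each epoch, draw a uniform sign $\sigma$ and set $f_{i,t}(x)=\mu\sigma x(1)$, where $\mu=1/(4\sqrt{NT_0})$. Each sample is plus or minus the first basis vector, with mean $\nabla f_{i,t}$. The Kullback–Leibler divergence between the two signs over an epoch is at most $4\mu^2NT_0=1/4$.

By Pinsker's inequality, the instantaneous regret $\mu(1+\sigma x_{i,t}(1))\in[0,2\mu]$ has mean at least $\mu/2$. The total regret is thus at least $\mu qT_0/4$ with probability at least $1/8$. This proves the claims for (O1) and (O3), and the bound with $\underline\nu=1/n$ for (O2).

*Step 2: an ideal experiment for (O2).* Let $d_1:=\lceil c_1\log(2nT)\rceil$ for a large absolute constant $c_1$. If $d<2d_1$, Step 1 suffices. Otherwise, put $d_2:=d-d_1\ge d_1$ and write $x=(x',x'')\in\mathbb R^{d_1}\times\mathbb R^{d_2}$.

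The target $u$ of an epoch has independent parts. The part $u'$ is uniform in the ball of radius $1/2$, and $u''$ is uniform on $\{\pm1/(2\sqrt{d_2})\}^{d_2}$. Define
$$\gamma:=\min\Big\{\frac1{\sqrt{d_1d_2}},\frac n{d_2}\Big\},\qquad\mu^2:=\frac{\gamma d_2}{256\,nT_0},$$
$$D:=\operatorname{diag}\Big(\frac{I_{d_1}}{d_1},\frac{I_{d_2}}{d_2}\Big),\qquad V:=\frac1{256}\operatorname{diag}\Big(\frac{I_{d_1}}{d_1},\gamma I_{d_2}\Big).$$
Let $\Pi:=\mathbf1\mathbf1^\top/n$. In the ideal experiment, agent $i$ observes
$$\mu(0,x_{i,t}''-u'')+Z_i,\qquad(Z_1,\dots,Z_n)\sim\mathcal N\big(0,\ \Pi\otimes V+(I_n-\Pi)\otimes D\big),\tag{20}$$
with a fresh $Z$ in every round.

Flipping one sign of $u''$ changes the conditional law of a round by a divergence of $256n\mu^2/(2\gamma d_2)=1/(2T_0)$. By the chain rule and Pinsker's inequality, any estimate of that sign during the epoch errs with probability at least $1/4$. Hence $\mathbb E|x_{i,t}''-u''|^2\ge1/16$. These squared distances are at most $4$. With probability at least $1/128$, we therefore have
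$$\frac1n\sum_i\sum_{t\le qT_0}\frac\mu2|x_{i,t}''-u''|^2\ge\frac{\mu qT_0}{64},\tag{21}$$
where $u$ denotes the target of the current epoch.

The observations (20) do not depend on $u'$. Call a round *close* if $|x'_{i,t}-u'|<1/4$ for some $i$. Comparing volumes shows that a close round occurs with probability at most $nT2^{-d_1}$.

*Step 3: splitting $Z$ into signal and independent noise.* Consider a round that is not close. The unit vectors $e_i:=(x_{i,t}-u)/|x_{i,t}-u|$ satisfy $|e_i'|\ge1/8$. Let $\lambda$ be the largest eigenvalue of $E:=\frac1n\sum_ie_ie_i^\top$, with unit eigenvector $e$.

If $\lambda\le1-1/512$, set $\Xi:=0$. Otherwise, some $e_i$ is within $1/16$ of $\pm e$, so $|e'|\ge1/16$. In that case, set
$$\Xi:=\frac{Vee^\top V}{e^\top Ve}.$$
Then $\Xi\preceq V$ and $(V-\Xi)e=0$. We also have $\Xi\preceq D$, because
$$e^\top VD^{-1}Ve\le\frac1{256^2d_1}\le e^\top Ve.$$
In both cases, we may therefore draw
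$$(w_1,\dots,w_n)\sim\mathcal N\big(0,\ \Pi\otimes(V-\Xi)+(I_n-\Pi)\otimes(D-\Xi)\big)$$
and, independently, i.i.d. vectors $\xi_i\sim\mathcal N(0,\Xi)$. The family $(w_i+\xi_i)_i$ has exactly the law of $Z$, whatever the target and the past.

*Step 4: realizing the signal by convex losses.* Let $\bar w:=\frac1n\sum_iw_i$. There is a vector $y$ with $(I_d-E)y=\bar w$ and $|y|\le512|\bar w|$. This is clear when $\lambda\le1-1/512$. In the other case, $\bar w$ has covariance $(V-\Xi)/n$, so $\bar w\perp e$ almost surely. Since $E$ has trace one, its eigenvalues on $e^\perp$ are at most $1/512$, and we solve for $y$ in that subspace.

Put $b_i:=w_i-(I_d-e_ie_i^\top)y$. Then $\sum_ib_i=0$ and $\langle b_i,e_i\rangle=\langle w_i,e_i\rangle$. Define
$$f_{i,t}(x):=\frac\mu2|x''-u''|^2+\max\{\langle w_i,x-u\rangle,\langle b_i,x-u\rangle\}.$$
Because $\sum_ib_i=0$, the global loss satisfies
$$f_t(x)-f_t(u)\ge\frac\mu2|x''-u''|^2,\tag{22}$$
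so $u$ is a minimizer. The two linear pieces agree at $x_{i,t}$. Hence $\mu(0,x_{i,t}''-u'')+w_i$ is a subgradient of $f_{i,t}$ there.

The oracle returns this subgradient plus $\xi_i\mathbf1\{|\xi_i|\le3\}$. Given the losses and the past, these noises are independent, and they are centered by symmetry. If the round is close, or if some $|w_i|>3$, use $w_i=b_i=\xi_i=0$ for all agents instead. Inequality (22) still holds.

All Lipschitz constants and oracle outputs are bounded by $2000$. After division by $2000$, this is a valid (O2) environment with $L=1$.

*Step 5: coupling.* Each Gaussian vector $w_i$ or $\xi_i$ has covariance at most $2D$, whose trace is $4$ and whose operator norm is $2/d_1$. By Gaussian concentration, its norm exceeds $3$ with probability at most $e^{-d_1/4}$.

In the ideal experiment, generate $Z$ by Step 3 in every round that is not close. The real and ideal experiments then coincide unless a close round or a truncation occurs. For large enough $c_1$, this has probability at most
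$$nT\big(2^{-d_1}+2e^{-d_1/4}\big)\le1/256.$$
By (21) and (22), with probability at least $1/256$, the regret is at least an absolute constant times
$$\mu qT_0\ge\frac1{16}\sqrt{\frac{Tq}2\min\Big\{1,\frac1n\sqrt{\frac{d_2}{d_1}}\Big\}}.$$
Since $d_2\ge d/2$ and $d_1\lesssim\log(2nT)$, this and Step 1 prove the claim for (O2). ∎
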